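# A Short Convergence Proof for a Projected Conjugate Gradient Method for Convex Constrained Monotone Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Wang proposed a modified Polak-Ribière-Polyak projection method for convex constrained monotone equations and showed that its residuals have lower limit zero. We give a short, direct and self-contained proof of their theorem. It assumes only that the mapping is continuous and monotone on $R^n$ and has a zero in the closed convex feasible set, and it shows that the whole sequence of residuals tends to zero. The argument rests on one observation: a single trial step passes the line search at every iterate whose residual is above a given level. This replaces the analysis of rejected steps and the argument by contradiction in earlier proofs.

## Keywords

Monotone Equations, Hyperplane Projection, Backtracking Line Search, Global Convergence

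## 1. Introduction

We consider the problem of finding $x$ such that

$$F(x)=0,\quad x\in\Omega, \tag{1}$$

where $\Omega\subset R^n$ is nonempty, closed and convex, and $F:R^n\to R^n$ is continuous and monotone, that is,

$$\langle F(x)-F(y),x-y\rangle\ge 0,\quad \forall x,y\in R^n. \tag{2}$$

Sparse signal recovery is one source of such problems [1]. Many derivative-free methods for (1) use the hyperplane projection of Solodov and Svaiter [2]. Hu and Wang [3] combined it with a modification of the Polak-Ribière-Polyak (PRP) direction [4] [5]. Their main result [3, Theorem 1] states that $\liminf_{k\to\infty}\|F(x_k)\|=0$ if $F$ is Lipschitz continuous on $\Omega$ and the solution set is nonempty and convex.

Frameworks for methods of this kind were developed by Gonçalves and Menezes [6] and by Ou and Li [7]. It is known that the Lipschitz condition can be dropped and that the iterates converge; see Jin, Wang and Deng [8, Theorem 2.1], whose statement covers the method of [3]. The shortest arguments without a Lipschitz condition that we know are those in [8, Lemma 4.2 and Theorem 4.1] and in Hamiss, Alshahrani and Syed [9, Lemma 9 and Theorem 1]. Both argue by contradiction, extract subsequences, and pass to the limit in the last rejected trial of the line search. For unconstrained equations with a globally Lipschitz monotone mapping, Kimiaei, Shabani and Breuß [10] obtain a best-iterate rate $O(k^{-1/2})$.

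Our contribution is a simpler proof, with three features: 1) it is direct and uses no subsequence, rejected step or case distinction; 2) one rewriting of the line search test gives both its finite termination and the required bound on the step; 3) it gives $\|F(x_k)\|\to0$ at once, for any continuous monotone $F$ with a zero in $\Omega$.

The ingredients have precedents. The direction estimates come from [3] and the distance inequality from [2], and both are proved again below. Deducing convergence from uniform progress away from the solutions is a classical principle [11]. Step size bounds that depend on the target accuracy occur in Nesterov's universal gradient methods [12]. Uniform continuity on bounded sets is used to analyze backtracking for monotone operators by Johnstone and Eckstein [13].

Section 2 recalls the method and Section 3 contains the proof. Section 4 gives an example and a comparison with earlier proofs, and Section 5 concludes.

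## 2. The Method and Its Algorithm

Let $\|\cdot\|$ be the Euclidean norm and let $P_\Omega[x]$ be the point of $\Omega$ nearest to $x$. We use the standard inequality

$$\|P_\Omega[x]-y\|\le\|x-y\|,\quad \forall x\in R^n,\ y\in\Omega. \tag{3}$$

Write $F_k=F(x_k)$ and $y_{k-1}=F_k-F_{k-1}$. The direction of [3], a safeguarded form of the three-term PRP direction of [14], is $d_k=-F_k+w_k$, where $w_0=0$ and

$$w_k=\frac{\langle F_k,y_{k-1}\rangle d_{k-1}-\langle F_k,d_{k-1}\rangle y_{k-1}}{\max\{2\gamma\|d_{k-1}\|\|y_{k-1}\|,\ \langle d_{k-1},y_{k-1}\rangle,\ \|F_{k-1}\|^2\}},\quad k\ge1. \tag{4}$$

**Algorithm 1** (Hu and Wang [3]):

**Step 0** Take $x_0\in\Omega$, $\rho\in(0,1)$, $\gamma,\sigma,\xi>0$ and $\epsilon\ge0$. Set $k=0$.

**Step 1** Stop if $\|F_k\|\le\epsilon$. Otherwise form $d_k=-F_k+w_k$.

**Step 2** Let $\alpha_k$ be the largest of the trial steps $\alpha\in\{\xi,\xi\rho,\xi\rho^2,\dots\}$ satisfying

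$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2, \tag{5}$$

and put $z_k=x_k+\alpha_kd_k$.

**Step 3** Stop and return $z_k$ if $\|F(z_k)\|\le\epsilon$. Otherwise put

$$x_{k+1}=P_\Omega[x_k-\beta_kF(z_k)],\qquad \beta_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}. \tag{6}$$

**Step 4** Increase $k$ by one and return to Step 1.

**Remark 1:** The stopping tests ensure that the denominators in (4) and (6) are positive. In [3] the tolerance lies in $(0,1)$, while the convergence theorem concerns an infinite sequence with $F_k\ne0$. We allow $\epsilon=0$ as well, so that both situations are covered.

## 3. Convergence Analysis

We need two assumptions, both of which are made in [3].

**Assumption A:** $F$ is continuous and monotone on $R^n$.

**Assumption B:** The solution set $S$ of (1) is nonempty.

**Lemma 1:** Every direction formed by Algorithm 1 satisfies

$$\langle F_k,d_k\rangle=-\|F_k\|^2,\qquad \|F_k\|\le\|d_k\|\le(1+1/\gamma)\|F_k\|. \tag{7}$$

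**Proof:** The numerator in (4) is orthogonal to $F_k$ and has norm at most $2\|F_k\|\|d_{k-1}\|\|y_{k-1}\|$. Hence $w_k\perp F_k$ and $\|w_k\|\le\|F_k\|/\gamma$, and this also holds for $w_0=0$. Since $d_k=-F_k+w_k$, (7) follows. ∎

**Theorem 1:** Let Assumptions A and B hold. Then every line search in Algorithm 1 ends after finitely many trials. If the algorithm does not stop, then

$$\lim_{k\to\infty}\|F_k\|=0.$$

In particular, the algorithm stops whenever $\epsilon>0$.

**Proof:** The function

$$q(x,d,\alpha)=\langle F(x+\alpha d)-F(x),d\rangle+\sigma\alpha\|d\|^2$$

is continuous and vanishes at $\alpha=0$. By the identity in (7), the test (5) says exactly that

$$q(x_k,d_k,\alpha)\le\|F_k\|^2. \tag{8}$$

Since $F_k\neq0$, all sufficiently small trial steps pass.

Suppose that the algorithm does not stop, and fix $x^*\in S$. By (2), (5) and (7),

$$\langle F(z_k),x_k-x^*\rangle\ge\langle F(z_k),x_k-z_k\rangle\ge\sigma\alpha_k^2\|d_k\|^2\ge\sigma\alpha_k^2\|F_k\|^2.$$

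Thus $\beta_k>0$, and (3) and (6) give

$$\begin{aligned}\|x_{k+1}-x^*\|^2&\le\|x_k-x^*\|^2-2\beta_k\langle F(z_k),x_k-z_k\rangle+\beta_k^2\|F(z_k)\|^2\\&\le\|x_k-x^*\|^2-\left(\frac{\sigma\alpha_k^2\|F_k\|^2}{\|F(z_k)\|}\right)^2.\end{aligned} \tag{9}$$

By (9) and (7), all pairs $(x_k,d_k)$ lie in the compact set

$$K=\{(x,d):\|x-x^*\|\le\|x_0-x^*\|,\ \|d\|\le(1+1/\gamma)\|F(x)\|\}.$$

Let $M>0$ bound $\|F(x+\alpha d)\|$ on $K\times[0,\xi]$, so that $\|F(z_k)\|\le M$.

Now let $\delta>0$. Since $q$ is uniformly continuous on $K\times[0,\xi]$ and vanishes at $\alpha=0$, there is one trial step $t=\xi\rho^i$ with $q(x,d,t)\le\delta^2$ for all $(x,d)\in K$. Whenever $\|F_k\|\ge\delta$, this $t$ passes (8), so $\alpha_k\ge t$, and by (9) the quantity $\|x_k-x^*\|^2$ drops by at least $(\sigma t^2\delta^2/M)^2$. That quantity is nonnegative and never increases, so $\|F_k\|\ge\delta$ holds for only finitely many $k$. ∎

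Theorem 1 contains [3, Theorem 1], since its hypotheses are weaker and its conclusion is stronger. Convergence of the iterates follows in the usual way.

**Corollary 1:** Under Assumptions A and B, if Algorithm 1 does not stop, then $\{x_k\}$ converges to a point of $S$.

**Proof:** The bounded sequence $\{x_k\}\subset\Omega$ has a cluster point $\bar x\in\Omega$, and $F(\bar x)=0$ by Theorem 1 and continuity. By (9) with $x^*=\bar x$, the distance $\|x_k-\bar x\|$ is nonincreasing. It tends to zero along a subsequence, and therefore tends to zero. ∎

**Remark 2:** The proof also gives a count: at most $\big(M\|x_0-x^*\|/(\sigma t^2\delta^2)\big)^2$ of the updates (6) start from a point with $\|F_k\|\ge\delta$. Here $t$ depends on $\delta$ through the modulus of continuity of $F$. We do not claim that this bound is sharp.

## 4. An Example and a Comparison

The algorithm is unchanged, so we refer to [3] for numerical experiments.

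### 4.1. The Step Bound Must Depend on the Residual Level

One might try to shorten the proof by using the Lipschitz hypothesis of [3] to choose $t$ independently of $\delta$. This is possible if $F$ is Lipschitz on all of $R^n$. The hypothesis as stated in [3] concerns only $\Omega$, however, and trial points can leave $\Omega$.

**Example 1:** Let

$$\Omega=R\times\{0\},\qquad F(u,v)=(v,\ v^{1/3}-u),$$

with the real cube root. The mapping $F$ is continuous. It is monotone because it is the sum of a skew linear map and the monotone map $(u,v)\mapsto(0,v^{1/3})$. It is Lipschitz on $\Omega$ with constant $L=1$, and $S=\{0\}$. Thus all hypotheses of [3] hold.

Take $x_0=(1,0)$ and $\epsilon=0$. At the iterates $x_k=(u_k,0)$ we have $F_k=(0,-u_k)$. By induction all vectors in (4) lie on the second axis, so $w_k=0$ and $d_k=(0,u_k)$. If $0<u_k\le1$, then (5) gives

$$s_k:=u_k-(\alpha_ku_k)^{1/3}\ge\sigma\alpha_ku_k>0,$$

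and hence $\alpha_k<u_k^2\le1$. Moreover $F(z_k)=(\alpha_ku_k,-s_k)\neq0$, and

$$\beta_k=\frac{\alpha_ku_ks_k}{\alpha_k^2u_k^2+s_k^2}\in(0,1/2],\qquad u_{k+1}=(1-\alpha_k\beta_k)u_k\in(0,1].$$

The algorithm therefore never stops. Theorem 1 gives $u_k\to0$, and so $\alpha_k\to0$.

In this example, inequality (14) of [3] would give $\alpha_k\ge\min\{\xi,\rho/(1+\sigma)\}$ for all $k$, which is false. Its derivation applies the Lipschitz condition at a trial point, and so needs that condition on a set larger than $\Omega$. The theorem of [3] is nevertheless true as stated, by Theorem 1.

### 4.2. Comparison with Earlier Proofs

The arguments in [8] and [9] are written for related algorithms. Specialized to Algorithm 1, they need the direction estimates, finite termination of the line search, the distance inequality and boundedness, as ours does. They then take four more steps:

1. Sum the distance inequality to obtain $\alpha_k\|d_k\|\to0$.
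2. Assume that the residuals stay away from zero, and deduce $\alpha_k\to0$.
3. Extract convergent subsequences of $\{x_k\}$ and $\{d_k\}$.
4. Pass to the limit both in the descent condition and in the failed test at $\alpha_k/\rho$, and reach a contradiction.

The proof in [3] uses step 1, a Lipschitz estimate at the rejected step, and a contradiction. These arguments first yield only the lower limit of the residuals.

In our proof, the choice of $t$ in the last paragraph replaces all four steps and yields the full limit. Compactness is still used, but only through the boundedness and uniform continuity of a continuous function on a compact set. We have not examined the full proofs in [6] and [7], so this comparison is with [3], [8] and [9].

## 5. Conclusion

For a continuous monotone mapping on $R^n$ with a zero in the closed convex set $\Omega$, the convergence of the method of Hu and Wang follows from the distance inequality and one choice of trial step. At each iterate whose residual is at least $\delta$, that step passes the line search, which forces a fixed decrease in the squared distance to a solution. Only finitely many such iterates can occur. The formula for the direction enters only through (7), so the proof applies unchanged to every direction satisfying those estimates.
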